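\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\hat\tau_{e}}
\newcommand{\tcf}{\hat\tau^{\mathrm{cf}}}
\newcommand{\tde}{\hat\tau^{\mathrm{de}}}
\newcommand{\tpg}{\hat\tau^{\mathrm{pg}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Regression adjustment in completely randomized experiments with many covariates: oracle equivalence in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

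\begin{abstract}
Randomized experiments often record many covariates and many outcomes. For a single outcome, Lei and Ding (2021) showed that a debiased regression adjustment behaves like the oracle estimator that knows the population regression coefficients, and later work enlarged the admissible number of covariates. We determine exactly when such an equivalence is possible for outcomes in an arbitrary normed space. The answer depends on one number, the Gaussian width $\omega$ of the rows of the hat matrix. In every norm and for all potential outcomes, the distance from cross-fitted least squares to the oracle is at most of order $\omega$ times the oracle's own error. For every covariate matrix, no estimator improves this order. Thus $\omega\to0$ is necessary and sufficient. This condition is strictly weaker than the one Lei and Ding use for consistency alone. As an application, we obtain simultaneous confidence intervals for exponentially many outcomes with $o(n/\log n)$ covariates. The potential outcomes are fixed throughout, and the proofs compare sampling without replacement with random signs in the convex order.
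\end{abstract}

\section{Introduction}

\subsection{Randomized experiments with general outcomes}

An experiment seldom produces a single number per unit. It may measure thousands of biomarkers or a curve over time, and the target may be the whole distribution of a response. We treat these cases together in the model of Neyman (1923). Unit $i\in\{1,\ldots,n\}$ has fixed covariates $x_i\in\R^p$ and fixed potential outcomes $Y_i(1),Y_i(0)$ in a real normed space $(\B,\|\cdot\|)$. We may take $\B$ to be the span of these $2n$ outcomes, and we place no restriction on its norm. The average treatment effect is
\[
\tau=\mu_1-\mu_0,\qquad \mu_t=n^{-1}\sum_{i=1}^nY_i(t).
\]
The treatment arm $\T_1$ is a uniformly random subset of size $n_1$, and the control arm $\T_0$ is its complement, of size $n_0$. We observe $Y_i=Y_i(t)$ for $i\in\T_t$.

Write $\one_S$ for the indicator vector of a set $S$, $\one$ for the vector of ones, $\delta_i$ for the $i$th coordinate vector, and $\circ$ for the entrywise product. Put
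\[
\pi_t=n_t/n,\qquad \theta_t=(1-\pi_t)/\pi_t,\qquad \xi_t=\pi_t^{-1}\one_{\T_t}-\one .
\]
Vectors and matrices act on an array $a=(a_1,\ldots,a_n)\in\B^n$ by linear combination; for instance, $v^\top a=\sum_iv_ia_i$. Throughout, $\eps$ is a vector of independent uniform signs and $g$ is a standard Gaussian vector. They are independent of each other and of the experiment.

\subsection{Regression adjustment and its oracle}

Let $X$ be the $n\times p$ covariate matrix, with centered columns and rank $p\ge1$. Define
\[
H=X(X^\top X)^{-1}X^\top,\qquad P=H+n^{-1}\one\one^\top,\qquad \kappa=\max_iH_{ii}\ge p/n .
\]
The population residuals are $e(t)=(I-P)Y(t)$. An oracle who knows the population least squares slopes can subtract the linear fits before taking the difference in means. The resulting estimator is $\tau+\te$, where
\[
\te=\bar e_1-\bar e_0,\qquad \bar e_t=n_t^{-1}\sum_{i\in\T_t}e_i(t).
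\]
We measure the oracle's error in the two arms by
\[
\cE=\E\|\bar e_1\|+\E\|\bar e_0\| .
\]
An estimator $\hat\tau$ is \emph{oracle equivalent} along a sequence of finite populations if $\|\hat\tau-\tau-\te\|=o_\P(\cE)$, meaning that $\P(\|\hat\tau-\tau-\te\|>x\cE)\to0$ for every $x>0$.

For scalar outcomes and fixed $p$, Lin (2013) answered the critique of Freedman (2008) by showing that separate least squares fits in the two arms have this property. Lei and Ding (2021) let $p$ diverge. Assuming $\kappa\log p\to0$, they proved that their debiased estimator satisfies
\begin{equation}\label{eq:LD}
|\tde-\tau-\te|=O_\P\{(\kappa^2p\log p+\kappa)^{1/2}\,\cE\}.
\end{equation}
Their main theorem deduces asymptotic normality when $\kappa^2p\log p\to0$. If $\kappa=O(p/n)$, this requires $p=o\{n^{2/3}/(\log n)^{1/3}\}$. Later papers, discussed in Section~\ref{sec:compare}, allow more covariates for a scalar outcome.

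\subsection{Contributions}

Our results are expressed through the Gaussian width
\[
\omega=\E\|Hg\|_\infty ,
\]
which depends only on $X$ and can be computed by simulation before the experiment.

First, we prove a finite-sample expansion for cross-fitted least squares. Its remainder is dominated in the convex order by the oracle's error times an independent factor with mean $O(\omega)$. Hence the remainder in \eqref{eq:LD} can be replaced by $O_\P(\omega\cE)$ in every norm, and by $O_\P(\kappa^{1/2}\cE)$ for scalar outcomes. There is no condition on the outcomes, and neither their number nor any entropy bound appears.

Second, we prove a matching lower bound for every covariate matrix and every estimator. Oracle equivalence for all outcomes is therefore possible if and only if $\omega\to0$. When $\kappa=O(p/n)$, the exact range is $p=o(n/\log n)$.

Third, we treat estimators that do not split the sample. In particular, the estimator of Lei and Ding is oracle equivalent in every norm under the leverage condition that they imposed for one outcome.

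Fourth, the same comparison controls a multiplier bootstrap based on estimated residuals. It gives simultaneous confidence intervals for $d$ outcomes under one condition on $X$ and one on the residuals, with no restriction that couples $p$ and $d$.

\section{Regression Adjustment}

\subsection{Point estimators}

Our main estimator applies the conditional cross-fitting scheme of Lu, Shi, Liu and Ding (2025) to least squares. Split each arm $\T_t$ uniformly at random into cells $S_{t1}$ and $S_{t2}$ of sizes $\lfloor n_t/2\rfloor$ and $\lceil n_t/2\rceil$. For $k=1,2$, define the fold $F_k=S_{1k}\cup S_{0k}$ and put $\pi_{tk}=|S_{tk}|/|F_k|$. For $i\in F_k$, let $\hat Y_i(t)$ be the prediction at $x_i$ from least squares with an intercept on the cell $S_{t,3-k}$. The fit uses the usual linear formula, with the Moore--Penrose inverse if necessary, so it does not depend on the norm. Set $\tcf=\hat\mu_1^{\rm cf}-\hat\mu_0^{\rm cf}$, where
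\[
\hat\mu_t^{\rm cf}=\frac1n\sum_{i=1}^n\hat Y_i(t)+\frac1n\sum_{k=1}^2\frac1{\pi_{tk}}\sum_{i\in S_{tk}}\{Y_i-\hat Y_i(t)\}.
\]

We also consider two estimators that use each arm whole. Let $\hat\mu_t$ and $\hat e_i$ be the intercept and residuals from least squares on $\T_t$, and let $\bar Y_t$ be the mean outcome in $\T_t$. Define $\tde$ and $\tpg$ as the differences between arms of
\[
\hat\mu_t^{\rm de}=\hat\mu_t+\frac{\theta_t}{n_t}\sum_{i\in\T_t}H_{ii}\hat e_i,
\qquad
\hat\mu_t^{\rm pg}=\bar Y_t-\frac1{n_t}\sum_{i\in\T_t}\{(H\xi_t)_i-\theta_tH_{ii}\}(Y_i-\bar Y_t).
\]
The first is the estimator of Lei and Ding (2021). The second uses the population Gram matrix. Apart from degrees-of-freedom factors, it is the estimator of Lu, Yang and Wang (2025).

\subsection{Variance estimators and critical values}

Suppose that $\B=\R^d$, with coordinates indexed by $j$. Define
\[
\hat s_j^2=\sum_{t=0,1}n_t^{-2}\sum_{i\in\T_t}\hat e_{ij}^2,
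\qquad
\hat W=\sum_{t=0,1}n_t^{-1}\sum_{i\in\T_t}g_i\hat e_i .
\]
Let $\hat q$ be the $1-\alpha$ quantile of $\max_j|\hat W_j|/\hat s_j$ given the data, with $0/0=0$. For a small constant $\eta>0$, we use the intervals
\begin{equation}\label{eq:CI}
\hat\tau_j\pm(1+\eta)\,\hat q\,\hat s_j\qquad(j=1,\ldots,d).
\end{equation}
This is the multiplier bootstrap of Chernozhukov, Chetverikov and Kato (2013), with the slight inflation advocated by Deng (2020).

\section{Main Results}

\subsection{Regularity conditions}

The first condition keeps both arms of order $n$.

\begin{assumption}\label{A1}
For a constant $\pi_*>0$, $\min(n_1,n_0)\ge\max(2,\pi_*n)$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend only on $\pi_*$ and may change between occurrences. The second condition concerns the covariates.

\begin{assumption}\label{A2}
$\omega=o(1)$.
\end{assumption}

The following bounds relate it to the leverage scores.

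\begin{proposition}\label{prop:width}
For every $X$, we have $\omega\ge\kappa^{1/2}/2$ and
\[
c\,p\log(2p)/n\le\omega^2\le C\kappa\log(2p/\kappa).
\]
\end{proposition}

Thus $\kappa\log(2p)\to0$ implies Assumption~\ref{A2}; Section~\ref{sec:examples} shows that the converse fails. If $\kappa=O(p/n)$, Assumption~\ref{A2} is equivalent to $p=o(n/\log n)$.

The remaining conditions are used only for normal approximations. The third combines Assumptions 3 and 4 of Lei and Ding (2021).

\begin{assumption}\label{A3}
The outcomes are scalar, the correlation between $e(1)$ and $e(0)$ is bounded away from $-1$, and $\max_{i,t}e_i(t)^2=o\{\max_t\|e(t)\|_2^2\}$.
\end{assumption}

The fourth is a Lyapunov condition for $d$ outcomes, where $d$ may depend on $n$.

\begin{assumption}\label{A4}
The outcomes lie in $\R^d$, each $s_j^2=\sum_t(nn_t)^{-1}\sum_ie_{ij}(t)^2$ is positive, and
\[
\rho\log^2(2d)=o(1),\qquad\text{where}\quad \rho=\sum_{t=0,1}\sum_{i=1}^n\max_j\left|\frac{e_{ij}(t)}{ns_j}\right|^3 .
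\]
\end{assumption}

For $d=1$, this is equivalent to the last part of Assumption~\ref{A3}. If the residuals are bounded and their variances are bounded away from zero, then $\rho=O(n^{-1/2})$, so $\log d=o(n^{1/4})$ suffices.

\subsection{Expansions and their optimality}

For integrable random vectors, write $U\preceq V$ if $\E\Psi(U)\le\E\Psi(V)$ for every real-valued convex function $\Psi$. For an array $a$, define
\[
M(a)=n^{-1}\sum_{i=1}^n\eps_i(Pg)_i\,a_i .
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{A1}, $\tcf$ is unbiased for $\tau$. There is an event $\mathcal G$, determined by $X$ and the four cells, with $\P(\mathcal G^c)\le12\exp(-c/\omega^2)$, on which
\[
\tcf-\tau=\te+R_1-R_0 .
\]
Here $R_1$ and $R_0$ are defined on the whole probability space, and
\begin{equation}\label{eq:cx}
R_t\preceq C\,M\{e(t)\},\qquad M\{e(t)\}\preceq C\,\|Pg\|_\infty\,\bar e_t .
\end{equation}
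Consequently, for every norm, all potential outcomes and all $x>0$,
\begin{equation}\label{eq:upper}
\P\left(\|\tcf-\tau-\te\|>x\,\omega\,\cE\right)\le C/x+12\exp(-c/\omega^2).
\end{equation}
If the norm comes from an inner product, $\omega$ can be replaced by $\kappa^{1/2}$ on the left of \eqref{eq:upper}.
\end{theorem}

Only the residuals enter these bounds, so the linear signal may be arbitrarily large. The random split can also be averaged out. Whenever $\P(\mathcal G\mid\T_1)\ge1/2$, the estimator $\E(\tcf\mid\T_1,\mathcal G)$ lies within $2\E(\|R_1\|+\|R_0\|\mid\T_1)$ of the oracle. It therefore has the same rate under Assumption~\ref{A2}.

The next theorem shows that $\omega$ is the correct order for each individual covariate matrix. It covers all estimators, including nonlinear, biased and randomized ones.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{A1}, suppose that $n\ge C$. For every $X$ and every estimator $\hat\tau$, there are potential outcomes in $(\R^n,\|\cdot\|_\infty)$, with entries in $\{-1,0,1\}$, such that
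\[
\P\left\{\|\hat\tau-\tau-\te\|_\infty>c\min(\omega,1)\,\cE\right\}\ge c .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the following characterization.

\begin{corollary}\label{cor:iff}
Fix a sequence of covariate matrices and suppose that Assumption~\ref{A1} holds. Some estimator is oracle equivalent for all sequences of normed spaces and potential outcomes if and only if $\omega\to0$. In that case $\tcf$ is such an estimator.
\end{corollary}

The process $M$ also controls the estimators that do not split the sample.

\begin{theorem}\label{thm:full}
Suppose that Assumption~\ref{A1} holds, and consider any sequence of normed spaces and potential outcomes.

(i) Under Assumption~\ref{A2},
\[
\|\tde-\tau-\te\|=O_\P\Big[\{1+(\kappa p)^{1/2}\}\sum_t\E\|M\{e(t)\}\|\Big].
\]
In particular, $\tde$ is oracle equivalent if $\kappa^2p\log(2p)\to0$.

(ii) With no condition on $X$, and with $y_i(t)=Y_i(t)-\mu_t$,
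\[
\|\tpg-\tau-\te\|=O_\P\Big[\sum_t\E\|M\{y(t)\}\|\Big].
\]
\end{theorem}

Part (ii) removes the condition on $X$ by allowing the centered outcomes, and not only the residuals, into the bound. For $d$ uniformly bounded outcomes and the maximum norm, that bound is $O[\{p\log(2d)\}^{1/2}/n]$. It is negligible relative to $\{\log(2d)/n\}^{1/2}$ whenever $p=o(n)$.

\subsection{Asymptotic normality and simultaneous inference}

For a scalar outcome, let
\[
\sigma_n^2=n_1^{-1}\|e(1)\|_2^2+n_0^{-1}\|e(0)\|_2^2-n^{-1}\|e(1)-e(0)\|_2^2 .
\]

\begin{corollary}\label{cor:clt}
Under Assumptions~\ref{A1}--\ref{A3}, $n^{1/2}(\tcf-\tau)/\sigma_n\rightsquigarrow N(0,1)$.
\end{corollary}

Indeed, Lei and Ding (2021, proof of Theorems 3 and 4) derive from Assumptions~\ref{A1} and~\ref{A3} alone that $n^{1/2}\te/\sigma_n\rightsquigarrow N(0,1)$ and $\max_t\|e(t)\|_2^2/n=O(\sigma_n^2)$. The latter gives $\cE=O(\sigma_n/n^{1/2})$, and \eqref{eq:upper} completes the argument.

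For $d$ outcomes, let $\Gamma$ be the correlation matrix with entries
\[
\Gamma_{jl}=(s_js_l)^{-1}\sum_t(nn_t)^{-1}\sum_ie_{ij}(t)e_{il}(t).
\]
Let $q$ be the $1-\alpha$ quantile of $\|N\|_\infty$, where $N\sim N(0,\Gamma)$. Then $qs_j$ is the half-width that the oracle would obtain from Neyman's conservative covariance.

\begin{theorem}\label{thm:ci}
Fix $\alpha\in(0,1/2)$ and $\eta>0$. Under Assumptions~\ref{A1}, \ref{A2} and~\ref{A4}, the intervals \eqref{eq:CI} centered at $\tcf$ cover all of $\tau_1,\ldots,\tau_d$ with probability at least $1-\alpha-o(1)$. Moreover,
\[
\max_j\left|\frac{\hat q\hat s_j}{qs_j}-1\right|=o_\P(1).
\]
The same holds for $\tde$ if, in addition, $\kappa^2p\log(2p)\to0$.
\end{theorem}

\subsection{Relation to existing results}\label{sec:compare}

Several papers improve the dimension condition of Lei and Ding (2021) for a scalar outcome. Chiang, Matsushita and Otsu (2023) study a leave-one-out estimator that permits $p$ up to $n^{3/4}$, apart from logarithms. They also sharpen the expansion of $\tde$, so the scalar case of Theorem~\ref{thm:full}(i) is essentially theirs. Song (2025) uses a Neumann correction of fixed degree $k$ and requires $p^{k+3}(\log p)^{k+1}=o(n^{k+2})$ for regular leverage scores. Corollary~\ref{cor:clt} covers all of these dimension ranges.

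Chang, Middleton and Aronow (2024), Lu, Yang and Wang (2025), and Zhao, Wang, Liu and Zhang (2024) work with the population Gram matrix. Lu, Yang and Wang obtain the scalar oracle expansion for $p=o(n)$ without a leverage condition. They assume that the $y_i(t)^2$ sum to $O(n)$ and that the $p$ largest sum to $o(n)$. These conditions make the bound in Theorem~\ref{thm:full}(ii) of order $o(n^{-1/2})$, because $\E M(y)^2=n^{-2}\sum_iP_{ii}y_i^2$. Thus part (ii) carries their expansion to every norm. They also derive a different normal limit when $p$ is proportional to $n$, which we do not study.

The closest work on our main estimator is Lu, Shi, Liu and Ding (2025). The splitting scheme and its unbiasedness are theirs, and they give scalar inference under a stability condition on the fitted model. The new parts here are the convex order bound, the condition $\omega\to0$, and its necessity. Scalar expansions do not yield \eqref{eq:upper} through a union bound, which would introduce the number of outcomes in place of $\cE$. Simultaneous inference for many outcomes is well developed under independent sampling; see Chernozhukov, Chetverikov, Kato and Koike (2023). Theorem~\ref{thm:ci} instead treats fixed outcomes and a dense, possibly misspecified regression.

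The necessity in Corollary~\ref{cor:iff} refers to all outcome spaces at once. For a particular norm or a restricted class of outcomes, less may suffice. We also do not claim that the factor $(\kappa p)^{1/2}$ in Theorem~\ref{thm:full}(i) is sharp.

\section{Examples}\label{sec:examples}

\subsection{Effects on distribution functions}

Let $r_i(t)$ be real responses, and let $Y_i(t)$ be the function $u\mapsto1\{r_i(t)\le u\}$, with the supremum norm. Then $\tau$ is the difference of the two population distribution functions. Lemmas~\ref{lem:basic} and~\ref{lem:srs} below give
\[
\bar e_t=n^{-1}\xi_t^\top(I-P)Y(t)\preceq Cn^{-1}g^\top Y(t).
\]
The norm of $g^\top Y(t)$ is at most the largest absolute partial sum of $n$ independent standard normal variables. Doob's inequality gives $\cE\le Cn^{-1/2}$. Under Assumptions~\ref{A1} and~\ref{A2}, the estimated curve is therefore uniformly within $O_\P(\omega n^{-1/2})$ of the oracle's curve, with no condition on the responses.

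\subsection{Post-stratification}

Let $X$ encode $p+1$ strata, so that $Pg$ replaces each entry of $g$ by its stratum mean. For equal strata, $\kappa=p/n$, and Corollary~\ref{cor:iff} shows that $p=o(n/\log n)$ is the exact condition. Now take one stratum of size about $\log\log n$ and about $n^{1/2}$ strata of size about $n^{1/2}$. Then $\kappa\log p\to\infty$, so the standing assumption of Lei and Ding (2021) fails. Our results still apply, since
\[
\omega\le\E\|Pg\|_\infty=O\{(\log\log n)^{-1/2}+n^{-1/4}(\log n)^{1/2}\}=o(1).
\]

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. \emph{Ann. Math.} 180.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

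Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2023). High-dimensional data bootstrap. \emph{Annu. Rev. Stat. Appl.} 10.

Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} 40.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5.

Lata{\l}a, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108. arXiv:1806.07585.

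Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Statist.} 7.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv preprint.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Ann. Statist.} 53. arXiv:2309.02073.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990).

Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

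Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

van Handel, R. (2018). Chaining, interpolation and convexity II: the contraction principle. \emph{Ann. Probab.} 46.

Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

}

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material: Proofs}\end{center}

Section~\ref{app:lemmas} states the lemmas, Section~\ref{app:main} derives the main results from them, and Section~\ref{app:proofs} proves the lemmas.

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Tools from the literature}

We use the following four results, in which $K$ is a universal constant.

\begin{enumerate}
\item[(T1)] \emph{Majorizing measures} (Talagrand, 2014, Theorem 2.4.1). A finite subset $\mathcal Z$ of a Euclidean space has nonempty subsets $\mathcal Z_l$ with $|\mathcal Z_l|\le2^{2^l}$ such that
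\[
\max_{z\in\mathcal Z}\sum_{l\ge0}2^{l/2}\operatorname{dist}(z,\mathcal Z_l)\le K\,\E\max_{z\in\mathcal Z}z^\top g .
\]
\item[(T2)] \emph{The Bernoulli theorem} (Bednorz and Lata{\l}a, 2014, Theorem 1.1). If $\mathcal U\subset\R^n$ is bounded and $b=\E\sup_{u\in\mathcal U}u^\top\eps$, then $\mathcal U\subset\mathcal U_1+\mathcal U_2$, where $\sup_{u\in\mathcal U_1}\|u\|_1\le Kb$ and $\E\sup_{u\in\mathcal U_2}u^\top g\le Kb$.
\item[(T3)] For fixed symmetric matrices $B$ and $V_i$,
\[
\E\tr\exp\Big(B+\sum_i\eps_iV_i\Big)\le\tr\exp\Big(B+\tfrac12\sum_iV_i^2\Big).
\]
This follows by iterating Corollary 3.3 of Tropp (2012) and applying his Lemma 4.3.
\item[(T4)] In every norm, $\E\|\eps^\top a\|^2\le2(\E\|\eps^\top a\|)^2$ (Lata{\l}a and Oleszkiewicz, 1994).
\end{enumerate}

We also use Sudakov's minoration, Anderson's inequality, and Gaussian isoperimetry and concentration in their standard forms. For these and the contraction argument below, see Ledoux and Talagrand (1991).

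\subsection{Convex order and sampling without replacement}

The relation $\preceq$ is transitive, is preserved by linear maps, and may be verified conditionally. The first lemma collects its other elementary properties.

\begin{lemma}\label{lem:basic}
(i) If $U_k\preceq c_kV$ with $c_k>0$, then $\sum_kU_k\preceq(\sum_kc_k)V$, whatever the dependence among the $U_k$. If $\E V=0$ and $0\le c_1\le c_2$, then $c_1V\preceq c_2V$.

(ii) If $|u_i|\le|v_i|$ for all $i$, then $u\circ\eps\preceq v\circ\eps$. Also $\eps\preceq2g$. If $BB^\top-AA^\top$ is positive semidefinite, then $Ag\preceq Bg$.

(iii) If $|v_i|\le P_{ii}^{1/2}$ for all $i$, then $\sum_i\eps_iv_ia_i\preceq2nM(a)$.
\end{lemma}

The second lemma compares a simple random sample with random signs in both directions.

\begin{lemma}\label{lem:srs}
Let $S$ and $S'$ be independent uniform subsets of size $m$ of a set $F\subset\{1,\ldots,n\}$.

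(i) Conditionally on $\one_S+\one_{S'}$, we have $\one_S-\one_{S'}\preceq2\,\one_{S\cup S'}\circ\eps$. Hence
\[
\one_S-\E\one_S\preceq2\,\one_{S\cup S'}\circ\eps\preceq2\eps .
\]

(ii) If $F=\{1,\ldots,n\}$, $0<m<n$ and $\one^\top a=0$, then
\[
\eps^\top a\preceq\frac{2n}{\min(m,n-m)}\,\one_S^\top a .
\]
\end{lemma}

In particular, $\xi_t\preceq C\eps$ and $\xi_t\preceq Cg$ under Assumption~\ref{A1}. We use these two facts without further comment.

\subsection{Results for least squares on a random subset}

Assumption~\ref{A1} is in force from now on. Write $P=ZZ^\top$, where $Z$ has $p+1$ orthonormal columns and rows $z_i^\top$. Since $\kappa\ge1/n$ and $\omega\ge\kappa^{1/2}\E|g_1|\ge\kappa^{1/2}/2$,
\begin{equation}\label{eq:lev}
n^{-1}\le P_{ii}=\|z_i\|_2^2\le2\kappa\le8\omega^2,\qquad \E\|Pg\|_\infty\le\omega+n^{-1/2}\le3\omega .
\end{equation}
Put $A_S=\sum_{i\in S}z_iz_i^\top$, and call $S$ \emph{regular} if $\lambda_{\min}(A_S)\ge|S|/(2n)$. The next lemma is a dimension-free inequality of the type of Rudelson (1999). Closely related bounds for Gaussian series appear in van Handel (2018, Section 7).

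\begin{lemma}\label{lem:regular}
A uniform subset of $\{1,\ldots,n\}$ of size $m\ge\pi_*n/3$ is regular with probability at least $1-3\exp(-c/\omega^2)$.
\end{lemma}

Let $e$ be an array with $Pe=0$. Define $f^S=ZA_S^{-1}\sum_{i\in S}z_ie_i$ if $S$ is regular, and $f^S=0$ otherwise. For $e=e(t)$ and regular $S$, this is the least squares fit on $S$ minus the population fit. The following lemma is the key to Theorems~\ref{thm:upper} and~\ref{thm:ci}. Its proof removes the random inverse by a Gaussian comparison, with no series expansion.

\begin{lemma}\label{lem:key}
Let $S$ be a uniform subset of $\{1,\ldots,n\}$ of size $m$, measurable with respect to a $\sigma$-field $\mathcal A$. If a random vector $v$ satisfies $v\preceq g$ conditionally on $\mathcal A$, with $g$ independent of $\mathcal A$, then
\[
n^{-1}v^\top f^S\preceq(4n/m)M(e).
\]
\end{lemma}

For Theorem~\ref{thm:full}, fix an arm, write $\xi=\xi_t$ and $\theta=\theta_t$, and let $\xi_i$ denote the entries of $\xi$. Define
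\[
Q(a)=\sum_i\xi_i(H\xi)_ia_i,\qquad D(a)=Q(a)-\theta\sum_i(1+\xi_i)H_{ii}a_i .
\]

\begin{lemma}\label{lem:quad}
For every array $a$ in every normed space, $\E\|D(a)\|\le Cn\,\E\|M(a)\|$.
\end{lemma}

The last lemma is used for the lower bound.

\begin{lemma}\label{lem:low}
Let $\xi=\pi_1^{-1}\one_{\T_1}-\one$, $L=\max_{j\in\T_0}|(H\xi)_j|$ and $b=\E\|H\eps\|_\infty$. Then $b\ge c\min(\omega,1)$. If $n\ge C$, then $\P(L\ge cb)\ge c$.
\end{lemma}

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:width}}

The bound $\omega\ge\kappa^{1/2}/2$ was noted above. For $x^2\ge2\kappa$, the function $h\mapsto h^{-1}e^{-x^2/(2h)}$ increases on $(0,\kappa]$. Since $\sum_iH_{ii}=p$, a union bound gives
\[
\P(\|Hg\|_\infty>x)\le(2p/\kappa)e^{-x^2/(2\kappa)}.
\]
Integration gives the upper bound.

For the lower bound, take an $n\times p$ matrix whose columns are an orthonormal basis for the range of $X$. The squared distances of its rows from any subspace of dimension at most $p/2$ sum to at least $p/2$. We can therefore choose $\lfloor p/2\rfloor+1$ rows in turn, each at distance at least $\{p/(2n)\}^{1/2}$ from the span of its predecessors. Sudakov's minoration, applied to these rows and the origin, gives $\omega^2\ge c\,p\log(2p)/n$. \qed

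\subsection{Proofs of the expansions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The four cells form a uniform partition with prescribed sizes, each at least $\pi_*n/3$. Let $\mathcal G$ be the event that all four are regular. Lemma~\ref{lem:regular} bounds $\P(\mathcal G^c)$. With $v_{tk}=\pi_{tk}^{-1}\one_{S_{tk}}-\one_{F_k}$,
\[
\hat\mu_t^{\rm cf}-\mu_t=n^{-1}\sum_kv_{tk}^\top\{Y(t)-\hat Y(t)\}.
\]
Let $\mathcal A_k$ be generated by the two cells of fold $3-k$. Given $\mathcal A_k$, the predictions on $F_k$ are fixed and $S_{tk}$ is a uniform subset of $F_k$. Thus $\E(v_{tk}\mid\mathcal A_k)=0$, which proves unbiasedness. Lemmas~\ref{lem:basic} and~\ref{lem:srs} also give $v_{tk}\preceq Cg$ conditionally on $\mathcal A_k$.

Take $e=e(t)$. On $\mathcal G$, we have $Y_i(t)-\hat Y_i(t)=e_i-f_i^{S_{t,3-k}}$ for $i\in F_k$. Since $\one^\top e=0$, it follows that $\hat\mu_t^{\rm cf}-\mu_t=\bar e_t+R_t$ on $\mathcal G$, where
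\[
R_t=n^{-1}\sum_k(\pi_{tk}^{-1}-\pi_t^{-1})\one_{S_{tk}}^\top e-n^{-1}\sum_kv_{tk}^\top f^{S_{t,3-k}} .
\]
Each cell size is within $1/2$ of half the size of its arm, so $|\pi_{tk}^{-1}-\pi_t^{-1}|\le C/n$. By Lemma~\ref{lem:srs}(i), and Lemma~\ref{lem:basic}(iii) with $v_i=\pm n^{-1/2}$, each term of the first sum is $\preceq CM(e)$. Lemma~\ref{lem:key} gives the same bound for each term of the second sum, because $M(e)$ is symmetric. Lemma~\ref{lem:basic}(i) now gives the first part of \eqref{eq:cx}.

Conditionally on $g$, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:srs}(ii) give
\[
M(e)\preceq n^{-1}\|Pg\|_\infty\,\eps^\top e\preceq C\|Pg\|_\infty\,\bar e_t ,
\]
which is the second part. By \eqref{eq:lev},
\begin{equation}\label{eq:M}
\E\|M\{e(t)\}\|\le C\omega\,\E\|\bar e_t\| .
\end{equation}
Markov's inequality yields \eqref{eq:upper}. For an inner product norm, (T4) and Lemma~\ref{lem:srs}(ii) give
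\[
\E\|M(e)\|^2=n^{-2}\sum_iP_{ii}\|e_i\|^2\le2\kappa n^{-2}\,\E\|\eps^\top e\|^2\le C\kappa(\E\|\bar e_t\|)^2 ,
\]
which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Fix an arm and write $e=e(t)$ and $y=y(t)$.

(i) By Lemma~\ref{lem:regular}, we may work on the event that $\T_t$ is regular. Put
\[
G=\pi_t^{-1}A_{\T_t}=I+\sum_i\xi_iz_iz_i^\top,\qquad w=\sum_i\xi_iz_ie_i\in\B^{p+1}.
\]
Then $\|G^{-1}\|_{\rm op}\le2$ and $f=f^{\T_t}=ZG^{-1}w$. Since $X$ is centered, $n(\hat\mu_t-\mu_t)=\one^\top f$. The normal equation $(\one+\xi)^\top(e-f)=0$ turns this into $n\bar e_t-\xi^\top f$. Hence
\[
n(\hat\mu_t^{\rm de}-\mu_t-\bar e_t)=-\xi^\top f+\theta\sum_i(1+\xi_i)H_{ii}(e_i-f_i).
\]
Regard $z=(z_1,\ldots,z_n)$ as an array in Euclidean space. From $G^{-1}=I-(G-I)G^{-1}$ and $P\xi=H\xi$, we get $\xi^\top f=Q(e)-Q(z)^\top G^{-1}w$. Therefore
\begin{equation}\label{eq:identity}
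n(\hat\mu_t^{\rm de}-\mu_t-\bar e_t)=-D(e)+D(z)^\top G^{-1}w .
\end{equation}
Lemma~\ref{lem:quad} bounds $D(e)$. It also gives $\E\|D(z)\|_2\le C(\sum_iP_{ii}^2)^{1/2}\le C(\kappa p)^{1/2}$. For any $u\in\R^{p+1}$ with $\|u\|_2\le1$, Lemma~\ref{lem:basic}(ii) gives $g_1u\preceq Z^\top g$. Applying this for fixed $w$ yields
\[
\sup_{\|u\|_2\le1}\|u^\top w\|\le2\,\E\Big\{\Big\|\sum_i\xi_i(Pg)_ie_i\Big\|\;\Big|\;\xi\Big\}.
\]
The right side has mean at most $Cn\E\|M(e)\|$. Apply Markov's inequality to $D(e)$, to $D(z)$ and to this supremum separately. Then \eqref{eq:identity} gives the stated bound.

Now suppose that $\kappa^2p\log(2p)\to0$. Then $\kappa\log(2p)\to0$, so $\omega\to0$. Considering $\kappa\ge1/p$ and $\kappa<1/p$ separately shows that
\[
\kappa^2p\log(1/\kappa)\le\max\{\kappa^2p\log p,\ \kappa\log(1/\kappa)\}\to0 .
\]
Proposition~\ref{prop:width} thus gives $\omega^2\kappa p\to0$, and oracle equivalence follows from \eqref{eq:M}.

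(ii) For any array $a$, we have $\sum_i(1+\xi_i)\{(H\xi)_i-\theta H_{ii}\}a_i=\xi^\top Ha+D(a)$. Put $\bar y=\bar Y_t-\mu_t=n^{-1}\xi^\top y$. Using $H\one=0$ and $e=y-Hy$, we obtain
\[
n(\hat\mu_t^{\rm pg}-\mu_t-\bar e_t)=-D(y)+D(\one)\bar y .
\]
Lemma~\ref{lem:quad} bounds $D(y)$ and gives $\E|D(\one)|\le C(p+1)^{1/2}\le Cn^{1/2}$. Lemma~\ref{lem:basic}(iii) with $v_i=n^{-1/2}$ gives $\E\|\bar y\|\le Cn^{1/2}\E\|M(y)\|$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the notation of Lemma~\ref{lem:low}. For $u\in\{-1,1\}^n$, set $Y_i(0)=0$ and $Y_i(1)=u_i\delta_i$. Then $n\tau=u$, $\bar e_0=0$ and $n\bar e_1=u\circ(\xi-H\xi)$. In particular, $n\cE\le C(1+b)$ for every $u$. For a control unit $j$, the $j$th entry of $\xi$ is $-1$, so
\[
n(\tau+\te)_j=-u_j(H\xi)_j .
\]
Draw $u$ uniformly and independently of the assignment, and let $J$ be the first control unit attaining $L$. The sign $u_J$ is uniform given the assignment, the observed outcomes and any randomization used by $\hat\tau$. Hence $n|(\hat\tau-\tau-\te)_J|\ge L$ with conditional probability at least $1/2$. By Lemma~\ref{lem:low} and averaging, some fixed $u$ satisfies
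\[
\P(n\|\hat\tau-\tau-\te\|_\infty\ge cb)\ge c .
\]
The theorem follows because $b>0$ and $b/(1+b)\ge c\min(\omega,1)$.
\end{proof}

\subsection{Proof of simultaneous coverage}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Rescale the coordinates so that every $s_j=1$, and use the maximum norm. Put $a_i(t)=e_i(t)/n$ and $\ell=\log(2d)$. Then $\Gamma=\sum_t\pi_t^{-1}\sum_ia_i(t)a_i(t)^\top$ and $\rho=\sum_{t,i}\|a_i(t)\|^3$.

\emph{Step 1: the scale.} The variable $\|N\|$ has a continuous law and is a $1$-Lipschitz function of a standard Gaussian vector. Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(1-\alpha)>0$. Gaussian isoperimetry gives, for $r>0$,
\begin{equation}\label{eq:iso}
\P(\|N\|\le q+r)\ge\Phi(\zeta+r),\qquad \P(\|N\|\le q-r)\le\Phi(\zeta-r).
\end{equation}
Also $q\ge\Phi^{-1}(3/4)>1/2$, so $\E\|N\|\le q+1\le3q$. Since $\bar e_t=\xi_t^\top a(t)\preceq Cg^\top a(t)\preceq CN$, we have $\cE\le Cq$. For either estimator, Theorems~\ref{thm:upper} and~\ref{thm:full} give
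\begin{equation}\label{eq:point}
\|\hat\tau-\tau-\te\|=o_\P(q).
\end{equation}

\emph{Step 2: smoothing.} Fix $r>0$ and let $\beta=2\ell/r$. The function $\beta^{-1}\log\sum_j2\cosh(\beta v_j)$ lies between $\|v\|$ and $\|v\|+r/2$. Composing it with a smooth step function gives, for each real $x$, a function $\phi_x$ such that
\[
1\{\|v\|\le x\}\le\phi_x(v)\le1\{\|v\|\le x+r\}.
\]
For $k=1,2,3$, the absolute values of its $k$th-order partial derivatives sum to at most $C_r\ell^{k-1}$, where $C_r$ depends only on $r$ (Chernozhukov, Chetverikov and Kato, 2013, Appendix A).

\emph{Step 3: the oracle.} We have $\te=\sum_{i\in\T_1}b_i$, where $b_i=a_i(1)/\pi_1+a_i(0)/\pi_0$ and $\sum_ib_i=0$. We use the coupling of H\'ajek (1960). Order the units at random and let $\T_1$ consist of the first $n_1$. Let $B$ consist of the first $\nu$, where $\nu\sim\mathrm{Bin}(n,\pi_1)$ is independent of the order. The membership indicators of $B$ are then independent.

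Given $\nu$, the sums over $\T_1$ and $B$ differ, up to sign, by a sum over a uniform subset of size $|\nu-n_1|$. This size has mean at most $n^{1/2}$. Lemma~\ref{lem:srs}(i), the sub-Gaussian maximal inequality and H\"older's inequality give
\[
\E\Big\|\te-\sum_{i\in B}b_i\Big\|\le C\Big(\ell n^{-1/2}\sum_i\|b_i\|^2\Big)^{1/2}\le C(\ell n^{-1/6}\rho^{2/3})^{1/2}=o(1).
\]
Let $N'=(\pi_1\pi_0)^{1/2}\sum_ig_ib_i$. In $\sum_{i\in B}b_i=\sum_i(1\{i\in B\}-\pi_1)b_i$, replace the summands one at a time by those of $N'$. By Taylor's theorem, the mean of $\phi_x$ changes by $O(\rho\ell^2)$. Hence $\E\phi_x(\te)-\E\phi_x(N')=o(1)$ uniformly in $x$. Moreover,
\[
\Gamma-\operatorname{Cov}(N')=\sum_i\{a_i(1)-a_i(0)\}\{a_i(1)-a_i(0)\}^\top
\]
is positive semidefinite. Anderson's inequality yields
\begin{equation}\label{eq:oraclecov}
\P(\|\te\|\le q+r)\ge\P(\|N'\|\le q)-o(1)\ge1-\alpha-o(1).
\end{equation}

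\emph{Step 4: the bootstrap with population residuals.} Let $W=\sum_t\pi_t^{-1}\sum_{i\in\T_t}g_ia_i(t)$, and let $\hat\Gamma$ be its covariance given $\T_1$. Then
\[
\hat\Gamma-\Gamma=\sum_t\pi_t^{-1}\sum_i(\xi_t)_i\,a_i(t)a_i(t)^\top .
\]
Since $\cosh x\le\exp(|x|^{3/2})$, for every $\lambda>0$,
\[
\E\max_{j,l}\Big|\sum_i\eps_ia_{ij}(t)a_{il}(t)\Big|\le\{\log(2d^2)+\lambda^{3/2}\rho\}/\lambda .
\]
Taking $\lambda=(\ell/\rho)^{2/3}$ gives $\ell\,\E\max_{j,l}|\hat\Gamma_{jl}-\Gamma_{jl}|\le C(\rho\ell^2)^{2/3}=o(1)$. Gaussian interpolation gives
\[
|\E\{\phi_x(W)\mid\T_1\}-\E\phi_x(N)|\le C_r\ell\max_{j,l}|\hat\Gamma_{jl}-\Gamma_{jl}|=o_\P(1).
\]
Taking $x=q+r$ and $x=q-2r$, and using \eqref{eq:iso}, we obtain
\begin{equation}\label{eq:boot}
\begin{aligned}
\P(\|W\|\le q+2r\mid\T_1)&\ge\Phi(\zeta+r)-o_\P(1),\\
\P(\|W\|\le q-2r\mid\T_1)&\le\Phi(\zeta-r)+o_\P(1).
\end{aligned}
\end{equation}

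\emph{Step 5: the estimated residuals.} With probability tending to one, both arms are regular. On that event $\hat e_i=e_i(t)-f_i^{\T_t}$ for $i\in\T_t$, so
\[
W-\hat W=\sum_tn_t^{-1}(\one_{\T_t}\circ g)^\top f^{\T_t}.
\]
Lemma~\ref{lem:key}, \eqref{eq:M} and $\cE\le Cq$ give
\begin{equation}\label{eq:bootrem}
\E(\|\hat W-W\|\mid\T_1)=O_\P(\omega q)=o_\P(q).
\end{equation}
On the same event, orthogonality of fitted values and residuals gives
\[
0\le\hat\Gamma_{jj}-\hat s_j^2\le C\sum_t\Big\|\sum_i(\xi_t)_i\,a_{ij}(t)z_i\Big\|_2^2 .
\]
The function $g\mapsto\|\sum_ig_ia_{ij}(t)z_i\|_2$ has mean at most $(2\kappa)^{1/2}$ and Lipschitz constant at most $\rho^{1/3}$. Since $\xi_t\preceq Cg$, Gaussian concentration gives
\[
\E\max_j\Big\|\sum_i(\xi_t)_i\,a_{ij}(t)z_i\Big\|_2\le C(\kappa^{1/2}+\rho^{1/3}\ell^{1/2})=o(1).
\]
Together with Step 4, this shows that $\max_j|\hat s_j-1|=o_\P(1)$.

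Since $r>0$ is arbitrary and $q>1/2$, \eqref{eq:boot} and \eqref{eq:bootrem} now imply $\hat q/q\to1$ in probability. This proves the assertion about the widths. Finally, \eqref{eq:oraclecov} with $r=\eta/4$ gives $\P\{\|\te\|\le(1+\eta/2)q\}\ge1-\alpha-o(1)$. Coverage follows from \eqref{eq:point}.
\end{proof}

\section{Proofs of the lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (i), write $\sum_kU_k$ as a convex combination of the vectors $(\sum_lc_l)U_k/c_k$. The second assertion follows from convexity and $\Psi(0)\le\E\Psi(c_2V)$.

For (ii), the function $u\mapsto\E\Psi(u\circ\eps)$ is convex and even in each coordinate, so it is nondecreasing in each $|u_i|$. Next, $\E(g\mid\operatorname{sign}g)=\E|g_1|\operatorname{sign}g$ and $\E|g_1|>1/2$. Finally, $Bg$ has the law of $Ag$ plus an independent centered Gaussian vector. Jensen's inequality and (i) give these last two comparisons.

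For (iii), $nM(a)$ has the law of $\sum_i\eps_i|(Pg)_i|a_i$, and $\E|(Pg)_i|\ge P_{ii}^{1/2}/2$. Apply Jensen's inequality given $\eps$, and then (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:srs}]
(i) Match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Condition on $S\cap S'$ and on the resulting unordered pairs $\{i_l,j_l\}$, labeled so that $i_l<j_l$. All choices of which member of each pair belongs to $S$ are equally likely. Thus $\one_S-\one_{S'}$ has the conditional law of $\sum_l\eps_l\delta_{i_l}-\sum_l\eps_l\delta_{j_l}$. Each of these two terms is $\preceq\one_{S\cup S'}\circ\eps$, so Lemma~\ref{lem:basic}(i) gives the first assertion. The second follows from $\one_S-\E\one_S=\E(\one_S-\one_{S'}\mid S)$.

(ii) Let $B=\{i:\eps_i=1\}$, so that $\eps^\top a=2\one_B^\top a$, and condition on $|B|=k$. If $k\ge m$, draw $S$ as a uniform subset of $B$; then $\one_B^\top a=(k/m)\E(\one_S^\top a\mid B)$. If $k<m$, draw $S$ as a uniform superset of $B$; then $\one_B^\top a=\{(n-k)/(n-m)\}\E(\one_S^\top a\mid B)$. In both cases $S$ is a uniform subset of size $m$. Apply Jensen's inequality and Lemma~\ref{lem:basic}(i).
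\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Apply (T1) to $\{z_1,\ldots,z_n\}$. Let $E_l$ be the span of $\mathcal Z_0\cup\cdots\cup\mathcal Z_l$, with $E_{-1}=\{0\}$. Let $\Pi_l$ be the orthogonal projection onto $E_l\cap E_{l-1}^\perp$. Then $\operatorname{rank}\Pi_l\le2^{2^l}$. The series in (T1) converges, so each $z_i$ lies in $E_l$ for large $l$, and $\sum_l\Pi_l=I$. For $l\ge1$, we have $\|\Pi_lz_i\|_2\le\operatorname{dist}(z_i,\mathcal Z_{l-1})$. By \eqref{eq:lev},
\[
\sum_{l\ge0}2^l\|\Pi_lz_i\|_2^2\le8\omega^2+2(3K\omega)^2=:K'\omega^2 .
\]
Set $\gamma=2n/m$, $\lambda=(2\gamma^2K'\omega^2)^{-1}$ and $\Lambda=\lambda\sum_l2^l\Pi_l$. Then $z_i^\top\Lambda z_i\le1/(2\gamma^2)$ for all $i$. Since $\sum_iz_iz_i^\top=I$, the matrices $V_i=\Lambda^{1/2}z_iz_i^\top\Lambda^{1/2}$ satisfy $\sum_iV_i^2\le\Lambda/(2\gamma^2)$ in the semidefinite order.

Put $u=\one-(n/m)\one_S$, so that $u\preceq\gamma\eps$. If $S$ is not regular, then $\sum_iu_iz_iz_i^\top-I/2$ has a positive eigenvalue. So does the congruent matrix $\sum_iu_iV_i-\Lambda/2$. The trace exponential is convex and monotone, so (T3) gives
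\begin{align*}
\P(S\text{ is not regular})
&\le\E\tr\exp\Big(\gamma\sum_i\eps_iV_i-\Lambda/2\Big)\\
&\le\tr\exp(-\Lambda/4)\le\sum_{l\ge0}\exp\{2^l(\log2-\lambda/4)\}.
\end{align*}
For $\lambda\ge8$, the last sum is at most $2e^{-\lambda/8}$. For $\lambda<8$, the bound $3e^{-\lambda/8}$ exceeds one. Since $\gamma\le6/\pi_*$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $K_S=ZA_S^{-1}Z^\top$ if $S$ is regular, and $K_S=0$ otherwise. This matrix is symmetric, and $(2n/m)^2P-K_S^2$ is positive semidefinite. Conditionally on $\mathcal A$, Lemma~\ref{lem:basic}(ii) gives $K_Sv\preceq K_Sg\preceq(2n/m)Pg$. Therefore
\[
v^\top f^S=\sum_{i\in S}(K_Sv)_ie_i\preceq\frac{2n}{m}\sum_{i\in S}(Pg)_ie_i .
\]
Since $\sum_{i=1}^n(Pg)_ie_i=g^\top Pe=0$, the last sum equals $\sum_{i=1}^n(1\{i\in S\}-m/n)(Pg)_ie_i$. Conditionally on $g$, Lemma~\ref{lem:srs}(i) bounds it in the convex order by $2nM(e)$.
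\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
The vector $\xi$ has covariance $\theta n(n-1)^{-1}(I-\one\one^\top/n)$. Since $H\one=0$,
\begin{equation}\label{eq:mean}
\E\{\xi_i(H\xi)_i\}=\theta nH_{ii}/(n-1).
\end{equation}
Hence
\[
D(a)=\{Q(a)-\E Q(a)\}+\frac{\theta}{n-1}\sum_iH_{ii}a_i-\theta\sum_i\xi_iH_{ii}a_i .
\]
The last two terms have expected norm at most $C\,\E\|\sum_i\eps_iH_{ii}a_i\|$. For the middle term, this uses the fact that the expectation is at least $\max_iH_{ii}\|a_i\|$. Since $H_{ii}\le P_{ii}^{1/2}$, Lemma~\ref{lem:basic}(iii) bounds both terms as required.

For the first term, let $\xi'$ be an independent copy of $\xi$, with corresponding $Q'(a)$. Put $u=\xi+\xi'$ and $v=\xi-\xi'$. Then $Q(a)-\E Q(a)\preceq Q(a)-Q'(a)$, and
\[
2\{Q(a)-Q'(a)\}=\sum_iv_i(Hu)_ia_i+\sum_iu_i(Hv)_ia_i .
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:srs}, conditionally on $u$, the vector $v$ is dominated by both $C\eps$ and $Cg$. Unconditionally, the same is true of $u$. In the first sum, replace $v$ by $C\eps$ and then $u$ by $Cg$. In the second, replace $v$ by $Cg$ and then $u$ by $C\eps$. Each sum is thus $\preceq C\sum_i\eps_i(Hg)_ia_i$. This is $\preceq CnM(a)$ because $Hg\preceq Pg$.
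\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
\emph{Comparing $b$ and $\omega$.} Apply (T2) to $\mathcal U=\{\pm H\delta_j:1\le j\le n\}$. Since $H^2=H$, we have $\mathcal U=H\mathcal U\subset H\mathcal U_1+H\mathcal U_2$. Using $Hg\preceq g$,
\[
\omega\le\E\sup_{u\in\mathcal U_1}u^\top Hg+\E\sup_{u\in\mathcal U_2}u^\top Hg\le Kb\,\omega+Kb .
\]
Thus $b\ge\omega/\{K(1+\omega)\}\ge c\min(\omega,1)$.

\emph{A first bound on $\E L$.} Since $\one_{\T_0}=\pi_0\one-\pi_1\xi$, \eqref{eq:mean} gives
\[
\E[1\{j\in\T_0\}(H\xi)_j]=-\pi_0nH_{jj}/(n-1).
\]
Choosing $j$ with the largest leverage score yields
\begin{equation}\label{eq:L1}
\E L\ge\pi_*\kappa .
\end{equation}

\emph{A second bound on $\E L$.} Let $r=\lfloor\pi_*n/4\rfloor$. For $n\ge C$, we have $cn\le r\le n/8$. Choose uniformly a set $B_+\subset\T_1$ and disjoint sets $A,B_-\subset\T_0$, all of size $r$. Exchanging the assignments of $B_+$ and $B_-$ gives another uniform assignment, and the units in $A$ are controls under both. The triangle inequality therefore gives
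\[
\E\|U\|_\infty\le2\,\E L,\qquad\text{where}\quad U=\one_A\circ H(\one_{B_+}-\one_{B_-}).
\]

The triple $(A,B_+,B_-)$ is uniform among triples of disjoint sets of size $r$. We can generate it in another way. Let $\mathcal K$ be the event that $\eps$ has at least $n/4$ entries of each sign. On $\mathcal K$, draw $B_\pm$ independently and uniformly from $\{i:\eps_i=\pm1\}$, and then draw $A$ uniformly from the remaining units. By permutation symmetry, the triple is again uniform given $\mathcal K$.

For $i\ne j$ with $\eps_i=\pm1$, the probability $q_j^\pm=\P(j\in A,\ i\in B_\pm\mid\eps)$ does not depend on $i$. It is at least $r^2/(2n^2)$. Indeed, the successive conditional probabilities that $i\in B_\pm$, that $j\notin B_+\cup B_-$, and that $j\in A$ are at least $r/n$, $1/2$ and $r/n$. Also, $H\one=0$ gives $\sum_{i:\eps_i=\pm1}H_{ji}=\pm(H\eps)_j/2$. Removing the diagonal term, we find that on $\mathcal K$,
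\[
\left|\E(U_j\mid\eps)-\tfrac12(q_j^++q_j^-)(H\eps)_j\right|\le H_{jj}.
\]
Chebyshev's inequality gives $\P(\mathcal K^c)\le4/n$. By (T4) and the Cauchy--Schwarz inequality, $\E(\|H\eps\|_\infty1_{\mathcal K})\ge b/2$ for $n\ge32$. Jensen's inequality now yields
\begin{equation}\label{eq:L2}
2\,\E L\ge\E\|U\|_\infty\ge cb-\kappa .
\end{equation}

\emph{Conclusion.} Together, \eqref{eq:L1} and \eqref{eq:L2} give $\E L\ge cb$. On the other hand, $\xi\preceq C\eps$ and (T4) give $\E L^2\le\E\|H\xi\|_\infty^2\le Cb^2$. By the Paley--Zygmund inequality,
\[
\P(L\ge\E L/2)\ge\frac{(\E L)^2}{4\,\E L^2}\ge c .\qedhere
\]
\end{proof}

\end{document}
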